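# A Square-Root Approximation Threshold for HAG Search in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchically aggregated computation graph (HAG) speeds up a graph neural network by storing shared partial sums in a limited number of aggregation nodes. Jia et al. claimed that greedy search achieves a $1-1/e$ fraction of the optimal savings. Porter and Wootters refuted this claim, which leaves open what other algorithms can achieve.

We answer this question up to an absolute constant, for directed graphs and HAGs that count each neighbor exactly once. Fix integers $d\ge2$ and $1\le\gamma\le d$, and compare with the best HAG that has $k$ aggregation nodes of fan-in at most $d$. A polynomial-time search with $\gamma k$ nodes achieves a $\frac1{10}\sqrt{\gamma/d}$ fraction of its savings. For $d\ge36\gamma$, no polynomial-time search achieves $6\sqrt{\gamma/d}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with unlimited fan-in and depth. For $d=2$ and $\gamma=1$, the same assumption and the Unique Games Theorem exclude every ratio above $0.54406\ldots<1-1/e$.

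## 1 Introduction

Each layer of a graph neural network (GNN) aggregates the activations in every node's neighborhood. When neighborhoods overlap, the same partial sums are computed many times. Jia et al. [1] introduced HAGs to compute such sums once. Their search takes a *capacity* $k$, which limits the number of stored sums, and repeatedly stores the most frequent pair. They stated the guarantee

$$\mathrm{cost}(\widehat G)\le(1-\rho)\,\mathrm{cost}(G)+\rho\,\mathrm{cost}(\widehat G_o),\qquad \rho=1-1/e,$$

where $G$ is the original computation graph, $\widehat G$ is the output, and $\widehat G_o$ is optimal for capacity $k$. Equivalently, the search saves a $\rho$ fraction of what $\widehat G_o$ saves.

However, Porter and Wootters [2] showed that this search cannot guarantee more than $1/2$. Their example concerns one algorithm. A better search, or a modest increase in capacity, might still have restored the guarantee.

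In this paper, we show that under a standard complexity assumption no efficient search restores it, and we find how much extra capacity helps. The answer depends on the fan-in $d$ allowed to the optimal HAG.

Two losses give the intuition. A search whose nodes have $s<d$ inputs saves only about $s/d$ as much per use of a node. A search with large nodes finds that they overlap, and overlapping partial sums cannot be added. This suggests a limit near $1/s$. The two losses balance at $s=\sqrt d$, and we prove that no efficient algorithm avoids both.

Our results concern directed graphs and HAGs that count each neighbor once. The negative results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

- For fixed $1\le\gamma\le d$, the best polynomial-time ratio with capacity $\gamma k$ is $\Theta(\sqrt{\gamma/d})$ (Theorems 1 and 2). At equal capacity it is $\Theta(1/\sqrt d)$.
- A constant ratio therefore requires $\Omega(d)$ times the capacity. If the optimum has unrestricted fan-in, as in the definition of [1], no constant ratio is possible with any constant increase in capacity.
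- Even against binary HAGs, no ratio above $0.54406\ldots$ is possible at equal capacity (Theorem 3). This result also uses the Unique Games Theorem.

## 2 Related Work

**HAG search.** Jia et al. [1] state that exact optimization is NP-hard. The closest later work is that of Porter and Wootters [2]. For single-layer HAGs with nodes of in-degree $d$, they prove a greedy ratio of $\frac1d(1-1/e)$ for a shifted version of the savings. Our algorithm may use smaller nodes. Its guarantee is for the savings themselves and holds against optima of any depth. We know of no earlier inapproximability bound below $1-1/e$ for this problem.

**Sharing common subexpressions.** Without a capacity, minimizing the number of additions is the Ensemble Computation problem [3], and merging frequent pairs is Paar's heuristic [4]. Arpe and Manthey [5] prove hardness within $1.0051$ for the related problem of minimizing AND-circuits. Kozma and Voderholzer [6] analyze the savings of greedy pair merging on strings, and our charging argument for Theorem 1 is in the same spirit.

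**Covering and packing.** Our use of a two-prover game follows Feige's proof of the $1-1/e$ threshold for maximum coverage [7]. Packing sets of size $d$ is hard to approximate within $\Omega(d/\log d)$ [8]. That bound does not transfer, because a HAG may use part of a set. The constant $0.54406\ldots$ comes from the work of Karp and Sipser on random graphs [9]. It also arises in contention resolution for matchings [10].

**Proof techniques.** We adapt the sampling argument for dense constraint problems [11, 12], the random-order entropy method [13], and the pinning technique for sparse random matrices [14]. The versions we need are proved in full.

## 3 Hierarchically Aggregated Computation Graphs

### 3.1 HAG Definition

A directed graph $G=(V,E)$ gives each node $v$ a set $\mathcal N(v)$ of in-neighbors. A HAG $\widehat G$ for $G$ is a directed acyclic graph with edge set $\widehat E$. It has one *input* (a source) and one *output* (a sink) for each node of $V$, and a set $V_A$ of *aggregation nodes*. Each $a\in V_A$ has fan-in $d_a\ge2$ and reaches $f_a\ge1$ outputs. The inputs that reach $a$ form $\mathrm{cover}(a)$.

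We require exactly one path from input $u$ to output $v$ if $u\in\mathcal N(v)$, and no path otherwise. This is the correctness condition for sum aggregation, and the search of [1] maintains it. A HAG is *single-layer* if its aggregation nodes read only inputs.

### 3.2 Cost Function

Up to scaling and an additive term depending only on $G$, the cost in [1] is $|\widehat E|-|V_A|$. The number of aggregations saved is therefore

$$\mathrm{sav}(\widehat G)=|E|-|\widehat E|+|V_A|=\sum_{a\in V_A}(d_a-1)(f_a-1).\tag{1}$$

For the second equality, note that the nodes reaching an output $v$ form a tree with leaves $\mathcal N(v)$. Thus $|\mathcal N(v)|$ minus the in-degree of $v$ equals the sum of $d_a-1$ over that tree. Summing over $v$ gives (1).

Let $\mathrm{OPT}_d(G,k)$ be the largest savings of a HAG with at most $k$ aggregation nodes, each of fan-in at most $d$. Outputs may have any in-degree.

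## 4 HAG Search and Its Limits

### 4.1 Search Algorithm

For a set $T$ of inputs, let $f(T)$ be the number of outputs that currently have a direct edge from every member of $T$.

> **Algorithm 1.** Search with capacity $\gamma k$.
>
> 1. Start from $G$, and set $s=1+\lfloor\sqrt{d/\gamma}\rfloor$.
> 2. Repeat at most $\gamma k$ times:
>    - Choose a set $T$ of inputs with $2\le|T|\le s$ that maximizes the *gain* $(|T|-1)(f(T)-1)$. Stop if the gain is not positive.
>    - Add an aggregation node reading $T$. At each of the $f(T)$ outputs, replace the edges from $T$ by one edge from this node.

**Theorem 1.** *For integers $d\ge2$ and $1\le\gamma\le d$, Algorithm 1 returns a single-layer HAG with at most $\gamma k$ aggregation nodes, each of fan-in at most $d$, whose savings are at least $\frac1{10}\sqrt{\gamma/d}\cdot\mathrm{OPT}_d(G,k)$.*

The proof is in Appendix A.

**Time complexity.** There are at most $|E|$ iterations, so the running time is $|V|^{O(s)}$. This is polynomial for fixed $d$.

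### 4.2 Lower Bounds

Theorem 1 is optimal up to an absolute constant. In the next two theorems, the algorithm receives $(G,k)$ and may be randomized, with success probability $2/3$. Its output may have any fan-in and depth.

**Theorem 2.** *Fix integers $\gamma\ge1$ and $d\ge36\gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, on every input, a HAG with at most $\gamma k$ aggregation nodes and savings at least $6\sqrt{\gamma/d}\cdot\mathrm{OPT}_d(G,k)$.*

The search of [1] creates only binary nodes, so we also compare with the best binary HAG. Let $\omega=0.56714\ldots$ solve $\omega=e^{-\omega}$.

**Theorem 3.** *Fix $\rho>2-2\omega-\omega^2=0.54406\ldots$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, on every input, a HAG with at most $k$ aggregation nodes and savings at least $\rho\cdot\mathrm{OPT}_2(G,k)$.*

Both theorems remain true when the optimum is restricted to single-layer HAGs. Section 5 constructs the instances, and Appendix B completes the proofs.

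## 5 Hard Instances

We first pass to a problem in which labels control which partial sums can be shared. We then choose the labels using a unique game.

### 5.1 Labeled Instances

Fix a prime $q$ and an integer $m\ge1$. Put $U=\mathbb F_q^{m+1}$, $h=q^m$ and $n=|U|=qh$. A *line* is an affine line of $U$. It has $q$ points, and distinct lines share at most one point.

A *labeled instance* consists of a label set $Z$ and a distribution over maps $\sigma$ from lines to $Z$, both listed explicitly. A *purchase* $\chi$ is a set of pairs $(T,z)$, where $z\in Z$ and $T$ is a subset of a line with $|T|\ge2$. The set $T$ is *available* under $\sigma$ if $(T,\sigma(B))\in\chi$ for the line $B\supseteq T$.

The *packing value* of a family of sets is the maximum of $\sum(|T|-1)$ over its pairwise disjoint subfamilies. Let $\mathrm{val}(\chi)$ be the expected packing value of the available sets.

The first lemma shows that an ordinary graph can simulate the labels. It is proved in Appendix C.

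**Lemma 1.** *Fix $q$ and $m$. Given a labeled instance and $\theta>0$, a randomized algorithm constructs a directed graph $G$ and numbers $W,J>0$, in time polynomial in the instance size and $1/\theta$, with the following properties.*

*(a) Fix any purchase $\chi^*$ whose sets are whole lines. With probability at least $0.99$, $G$ has a single-layer HAG with at most $J(|\chi^*|+1)$ aggregation nodes, all of fan-in $q$, and savings at least $W(\mathrm{val}(\chi^*)-1)$.*

*(b) With probability at least $0.99$, every HAG for $G$ satisfies*

$$\frac{\mathrm{sav}(\widehat G)}W-\theta\frac{|V_A|}J\le\max_\chi\big(\mathrm{val}(\chi)-\theta|\chi|\big)+1.$$

### 5.2 Unique Games

A *unique game* is a bipartite multigraph with a permutation $\pi_e$ of $[D]$ on each edge $e=(u,w)$. An assignment of answers $a_u,a_w\in[D]$ satisfies $e$ if $\pi_e(a_u)=a_w$. The value of the game is the largest fraction of edges that can be satisfied.

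We use the following results. For every $\delta>0$ there is a $D$ for which it is NP-hard to distinguish value at least $c$ from value at most $\delta$, where:

- $c=\frac12-\delta$, as a consequence of the 2-to-2 Games Theorem [15];
- $c=1-\delta$, by the Unique Games Theorem [16, Theorem 1.1].

Theorem 2 needs only the first result. Theorem 3 uses the second.

Replace each left vertex $u$ by $\deg(u)$ clones, and let a random edge at $u$ use a random clone. The value is unchanged, and the left endpoint of a random edge is now uniform on the set $\mathcal P$ of clones.

### 5.3 Construction

Write $U=\mathbb F_q\times\mathbb F_q^m$. A *transversal* is a line $\{(t,x+tx'):t\in\mathbb F_q\}$, with intercept $x$ and slope $x'$. There are $h^2$ transversals, and each point lies on $h$ of them. Put $k_0=h^2|\mathcal P|$.

**Cells.** Let $S=q^r$ with $2\le r\le m$. Identify $\mathbb F_q^m$ with $\mathbb F_S\times\mathbb F_q^{m-r}$, and fix $\tau\in\mathbb F_S\setminus\mathbb F_q$. The *standard cells* $\mathbb F_q\times\mathbb F_S\times\{j\}$ partition $U$. The $S^2$ transversals in cell $j$ are

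$$L(j,y,b)=\{(t,(1+t\tau)y+tb,\,j):t\in\mathbb F_q\},\qquad y,b\in\mathbb F_S.$$

Since $1+t\tau\ne0$, the $S$ lines with a given $b$ partition the cell. Each transversal of the cell belongs to exactly one of these $S$ partitions.

**Shuffles.** For $q>2$, a *shuffle* is the map $(t,x)\mapsto(t,Mx+x_0+tx_1)$, where $M\in GL_m(\mathbb F_q)$ and $x_0,x_1\in\mathbb F_q^m$ are independent and uniform. For $q=2$, a shuffle applies independent uniform permutations to $\{0\}\times\mathbb F_2^m$ and $\{1\}\times\mathbb F_2^m$. In both cases it sends any fixed transversal to a uniform transversal.

**Labels.** The label set consists of $\mathcal P\times[D]$ and $k_0$ *dummy* labels. Sample $\sigma$ as follows.

1. Let $w$ be the right endpoint of a random edge. For each $i\in[D]$, take an independent shuffle and call the images of the standard cells the *$i$-cells*. The vertex $w$ and the shuffles form the *frame*. A transversal is *shared* if it lies in cells for two different values of $i$.
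2. Each cell independently chooses one of its $S$ partitions uniformly. The lines of that partition are *drawn*.
3. Each drawn line of an $i$-cell independently samples an edge $e=(u,w)$, conditioned on $w$. It *proposes* the label $(u,\pi_e^{-1}(i))$.
4. Drawn lines that are not shared receive their proposed labels. All other lines receive independent uniform dummy labels.

For fixed $q,m,D$, this experiment makes a constant number of choices from sets of polynomial size. Its distribution can therefore be listed in polynomial time.

**Lemma 2.** *For every prime $q$ and $\varepsilon>0$, there are $S$ and $\delta_0>0$ such that the following hold for every $D$ and all $m$ sufficiently large in terms of $q,\varepsilon,D$.*

*(a) If the game has value at least $c$, some purchase of size $k_0$ consisting of whole lines has $\mathrm{val}\ge((q-1)c-\varepsilon)h$.*

*(b) If the game has value at most $\delta_0$ and $q>2$, every purchase of size $\kappa k_0$ has $\mathrm{val}\le(2\sqrt{\kappa q}+\varepsilon)h$.*

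*(c) If the game has value at most $\delta_0$ and $q=2$, every purchase of size $\kappa k_0$ has $\mathrm{val}\le(2(1-\omega-\omega^2)+\omega^2\kappa+\varepsilon)h$.*

The proof is in Appendix D.

## 6 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, efficient HAG search with $\gamma\le d$ times the capacity can guarantee a $\Theta(\sqrt{\gamma/d})$ fraction of the optimal savings at fixed fan-in $d$, and no more. A single layer attains this order. The ratio $1-1/e$ is out of reach even for binary nodes.

We have not determined the exact threshold for $d=2$. Our results also do not cover max-aggregation HAGs that count a neighbor more than once.

## A Proof of Theorem 1

Let $A$ be the savings of Algorithm 1, which is the sum of its gains. Put $t=s-1$, and note that $s\le d$.

Each iteration removes $|T|f(T)\le4(|T|-1)(f(T)-1)$ direct edges, so at most $4A$ direct edges are removed in total. Gains never increase. Hence at termination every set $T$ with $2\le|T|\le s$ has gain at most $A/(\gamma k)$.

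Take an optimal HAG, and replace each aggregation node $a$ by a chain of $\lceil(d_a-1)/t\rceil$ nodes of fan-in at most $s$. By (1), the savings are unchanged. The new HAG has at most $k(d/t+1)$ aggregation nodes.

Order the in-neighbors of each aggregation node. Let $\mathrm{first}(a)$ and $\mathrm{last}(a)$ be the inputs reached by always following the first, or always the last, in-neighbor. Both functions fix inputs. If $a$ has in-neighbors $b_1,\dots,b_{d_a}$, define

$$T_a=\{\mathrm{last}(b_1),\mathrm{first}(b_2),\dots,\mathrm{first}(b_{d_a})\}.$$

The covers of the $b_i$ are disjoint, so $|T_a|=d_a$.

In the tree of any output, an input $u$ belongs to at most two sets $T_a$. Indeed, the nodes $b$ with $\mathrm{first}(b)=u$ form an initial segment of the path from $u$ to the output. Only the top node of this segment can contribute $u$ through $\mathrm{first}$. The same argument applies to $\mathrm{last}$.

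Let $r_a$ count the direct edges removed by the algorithm that run from $T_a$ to outputs reached by $a$. The preceding paragraph gives $\sum_a r_a\le8A$. At termination $f(T_a)\ge f_a-r_a$, so

$$(d_a-1)(f_a-1)\le\frac A{\gamma k}+t\,r_a.$$

Put $x=\sqrt{d/\gamma}\ge1$, so that $x/2\le t\le x$. Summing over $a$ gives

$$\mathrm{OPT}_d(G,k)\le\Big(\frac{x^2}t+1+8t\Big)A\le(9x+1)A\le10xA.\qquad\square$$

## B Proof of Theorems 2 and 3

For Theorem 2, choose a prime $q$ with $d/2<q\le d$. Then $q\ge19$. Set

$$c_0=\tfrac12,\qquad A_0=\sqrt{\gamma q},\qquad A_1=\sqrt{q/\gamma}.$$

For Theorem 3, set

$$q=2,\quad\gamma=1,\quad c_0=1,\quad A_0=2(1-\omega-\omega^2),\quad A_1=\omega^2.$$

Fix a small $\varepsilon>0$, and take $S$ and $\delta_0$ from Lemma 2. Use the hard games of Section 5.2 with $\delta=\min(\delta_0,\varepsilon)$ and $c=c_0-\delta$. Build the labeled instance with a sufficiently large constant $m$. Apply Lemma 1 with $\theta=A_1h/k_0$, and set $k=\lfloor J(k_0+1)\rfloor$. The reduction takes polynomial time.

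**Case 1: the game has value at least $c$.** By Lemmas 2(a) and 1(a), with probability at least $0.99$ some single-layer HAG with at most $k$ nodes of fan-in $q$ saves at least

$$\big((q-1)(c_0-\varepsilon)-2\varepsilon\big)hW.$$

**Case 2: the game has value at most $\delta$.** Lemma 2 gives $\mathrm{val}(\chi)-\theta|\chi|\le(A_0+\varepsilon)h$ for every $\chi$. For $q>2$, this uses $2\sqrt{\kappa q}\le A_0+A_1\kappa$. By Lemma 1(b), with probability at least $0.99$ every HAG with at most $\gamma k$ nodes saves at most

$$W\big((A_0+\varepsilon)h+1+\theta\gamma(k_0+1)\big)\le(A_0+\gamma A_1+2\varepsilon)hW.$$

As $\varepsilon\to0$, the ratio of the two bounds tends to $(A_0+\gamma A_1)/((q-1)c_0)$. For Theorem 3, this is $2-2\omega-\omega^2$. For Theorem 2, it is

$$\frac{4\sqrt{\gamma q}}{q-1}\le4\sqrt2\cdot\frac{19}{18}\sqrt{\frac\gamma d}<6\sqrt{\frac\gamma d}.$$

For small $\varepsilon$, an algorithm with the stated ratio would therefore distinguish the two cases with bounded error. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

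## C Proof of Lemma 1

Let $B_1,\dots,B_K$ be the lines of $U$. Put $R=|Z|$ and $\Lambda=nR^K$. Since $K$ is constant, $\Lambda$ is polynomially bounded. By rounding probabilities, we may assume that $\sigma$ is uniform on a list $\Sigma$ of polynomial length, at the cost of changing each $\mathrm{val}(\chi)$ by at most $1/4$. Write $\sigma_j=\sigma(B_j)$.

**The graph.** Let $Q$ be a power of $q$. Every requirement below holds once $Q$ exceeds a polynomial in $R$ and $1/\theta$.

Let $\Phi$ be the set of $\mathbb F_q$-affine maps $U\to\mathbb F_Q$, and let $\Psi_j$ be the set of such maps $B_j\to\mathbb F_Q$. Then $|\Phi|=Q^{m+2}$ and $|\Psi_j|=Q^2$. Write $\phi_j$ for the restriction of $\phi$ to $B_j$.

For uniform $\phi$, each $\phi_j$ is uniform. If $i\ne j$, then $B_i$ has a point outside $B_j$, and so

$$\Pr[\phi_i=\psi'\mid\phi_j=\psi]\le1/Q.\tag{2}$$

Give every $\psi$ in every $\Psi_j$ an independent uniform $\mathrm{tag}(\psi)\in Z$. The graph $G$ has a node with no in-neighbors for each element of $U\times\mathbb F_Q$. It also has a node for each $(\sigma,\phi)\in\Sigma\times\Phi$ such that $\mathrm{tag}(\phi_j)=\sigma_j$ for all $j$. We call this node a *row*, and give it the in-neighbors $\{(x,\phi(x)):x\in U\}$.

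Define

$$W=|\Sigma||\Phi|R^{-K},\qquad J=Q^2/R,\qquad \xi_j(\psi,z)=R\cdot\mathbf 1[\mathrm{tag}(\psi)=z].$$

The sum of any function $F(\sigma,\phi)$ over the rows equals $W\,\mathbb E_{\sigma,\phi}\big[F\prod_j\xi_j(\phi_j,\sigma_j)\big]$.

**Proof of (a).** For every $\psi\in\Psi_j$ with $(B_j,\mathrm{tag}(\psi))\in\chi^*$, create a node reading $\{(x,\psi(x)):x\in B_j\}$. The number of these nodes has mean $J|\chi^*|$ and variance at most $KQ^2$. Let each row use an optimal packing of its available lines, and delete unused nodes.

The quantity $\sum_a(d_a-1)f_a/W$ is an average over $(\sigma,\phi)$ of random terms in $[0,\Lambda]$. Its mean is $\mathrm{val}(\chi^*)$. Two terms are independent unless their maps agree on some line, so its variance is at most $\Lambda^2K/Q^2$. Moreover, $\sum_a(d_a-1)\le qKQ^2\le W/4$ for large $Q$. Chebyshev's inequality and (1) prove (a).

**Proof of (b).** A *strategy* $F$ assigns to each $(j,\psi,z)$ a family $F_j(\psi,z)$ of subsets of $B_j$ of size at least two. Let $\mathrm{pack}(F,\sigma,\phi)$ be the packing value of $\bigcup_jF_j(\phi_j,\sigma_j)$. For weights $w_j:\Psi_j\times Z\to[0,R]$, define

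$$\Gamma(w_1,\dots,w_K)=\max_F\Big\{\mathbb E_{\sigma,\phi}\Big[\mathrm{pack}(F,\sigma,\phi)\prod_jw_j(\phi_j,\sigma_j)\Big]-\theta\sum_{j,z}\mathbb E_{\psi}\big[w_j(\psi,z)\,|F_j(\psi,z)|\big]\Big\}.$$

We bound every HAG by $\Gamma(\xi_1,\dots,\xi_K)$, bound $\Gamma(1,\dots,1)$ by the labeled optimum, and then compare the two.

*Step 1: HAGs give strategies.* Every aggregation node reaches a row, so its cover lies in the graph of some $\phi$. Call the node *straight* if its cover projects into a line of $U$.

A node that is not straight fixes $\phi$ at three affinely independent points. It therefore satisfies

$$(d_a-1)f_a/W\le\Lambda/Q^3\le\theta/J,$$

and its contribution to $\mathrm{sav}/W-\theta|V_A|/J$ is not positive.

A straight node determines a line $B_j$, a map $\psi\in\Psi_j$ and a set $T\subseteq B_j$. Put $T$ in $F_j(\psi,z)$ for all $z$. With weights $\xi_j$, the penalty for this strategy is at most $\theta/J$ times the number of straight nodes.

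The in-neighbors of a straight node are inputs or straight nodes. Hence, in the tree of a row, the sum of $d_a-1$ over straight nodes equals the sum of $|\mathrm{cover}(a)|-1$ over maximal straight nodes. These covers are disjoint, so the sum is at most $\mathrm{pack}(F,\sigma,\phi)$. It follows that

$$\mathrm{sav}(\widehat G)/W-\theta|V_A|/J\le\Gamma(\xi_1,\dots,\xi_K).$$

*Step 2: unit weights give purchases.* A strategy and a map $\phi$ define the purchase $\chi_\phi=\{(T,z):T\in F_j(\phi_j,z)\text{ for some }j\}$. With unit weights, the objective of the strategy is $\mathbb E_\phi[\mathrm{val}(\chi_\phi)-\theta|\chi_\phi|]$. Thus

$$\Gamma(1,\dots,1)\le\max_\chi\big(\mathrm{val}(\chi)-\theta|\chi|\big).$$

*Step 3: replacing one weight.* Fix $j$ and any weights $w_i$, $i\ne j$, that do not depend on the tags of $\Psi_j$. Put $\zeta=1/(4K)$. We claim that, with probability at least $1-0.01/K$, changing $w_j$ from $\xi_j$ to $1$ lowers $\Gamma$ by at most $2\zeta$.

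For a strategy $F$ on the other lines and a family $\mathcal T$ on $B_j$, define

$$P_F(\psi,z,\mathcal T)=\mathbb E\Big[\mathbf 1[\sigma_j=z]\cdot\mathrm{pack}\cdot\prod_{i\ne j}w_i(\phi_i,\sigma_i)\ \Big|\ \phi_j=\psi\Big],$$

where the packing uses $\mathcal T$ on $B_j$. Let

$$H_F(\psi,z)=\max_{\mathcal T}\big(P_F(\psi,z,\mathcal T)-\theta|\mathcal T|\big)\in[0,\Lambda].$$

Optimizing $F_j$ pointwise turns the objective into $\sum_z\mathbb E_\psi[w_jH_F]$ plus terms that do not involve $w_j$. The decrease in $\Gamma$ is therefore at most $\max_F\Delta(H_F)$, where

$$\Delta(H)=\sum_z\mathbb E_\psi\big[(\xi_j(\psi,z)-1)H(\psi,z)\big].$$

We approximate all the functions $H_F$ by a small collection. Fix $F$. Keep each element of $\bigcup_{i\ne j}\Psi_i$ independently with probability $\beta\le1/3$. Define $\widetilde P_F$ by multiplying each factor $w_i(\phi_i,\sigma_i)$ by $\mathbf 1[\phi_i\text{ is kept}]/\beta$.

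This estimate of $P_F$ is unbiased. Two of its terms are independent unless their maps agree on some $B_i$ with $i\ne j$. By (2), its variance is at most $\Lambda^2\beta^{-K}K/Q$.

Define $\widetilde H_F$ from $\widetilde P_F$ as above, and truncate it at $\Lambda$. There are at most $C=2^{2^q}$ families $\mathcal T$. By Markov's inequality, some kept set of size at most $3\beta KQ^2$ satisfies

$$\sum_z\mathbb E_\psi|\widetilde H_F-H_F|\le3RC\Lambda\sqrt{K\beta^{-K}/Q}.\tag{3}$$

The function $\widetilde H_F$ is determined by the kept set and the values of $F$ on it. As $F$ varies, these functions therefore lie in a collection, independent of the tags of $\Psi_j$, of size at most

$$\big(eC^R/(3\beta)\big)^{3\beta KQ^2}.$$

Choose $\beta$ inverse polynomial in $R$, and independent of $Q$, so that this size is at most $\exp(\zeta^2Q^2/(R\Lambda)^2)$. Then take $Q$ large enough that (3) is at most $\zeta/R$. This gives $|\Delta(\widetilde H_F)-\Delta(H_F)|\le\zeta$.

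For each fixed $H$ in the collection, $\Delta(H)$ is an average of $Q^2$ independent centered variables, each with range of length at most $R\Lambda$. Hoeffding's inequality gives

$$\Pr[\Delta(H)>\zeta]\le\exp\big(-2\zeta^2Q^2/(R\Lambda)^2\big).$$

A union bound proves the claim for large $Q$.

Apply the claim for $j=1,\dots,K$, conditioning each time on the other tags. With probability at least $0.99$, we get $\Gamma(\xi_1,\dots,\xi_K)\le\Gamma(1,\dots,1)+1/2$. Steps 1 and 2 and the rounding error of $1/4$ now give (b). $\square$

## D Proof of Lemma 2

We first prove two bounds for independent random objects. We then show that a game of small value reduces every purchase to those settings.

### D.1 Packing Subsets of Independent Lines

**Lemma 3.** *For every $q$ there is an $\alpha>0$ with the following property. Let $X_1,\dots,X_N$ be independent. Each $X_j$ is either empty, or consists of a line $\ell_j$ and a nonempty family $\mathcal T_j$ of subsets of $\ell_j$. Suppose that each line can occur for at most one index, and occurs with probability at most $\alpha$.*

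*Let $g$ be the expected total size of the families. Let $M$ be the expected maximum number of points covered by pairwise disjoint sets from them. Then $M\le2\sqrt{ng}$.*

*Proof.* Choosing a packing takes at most one bit per set. We show that keeping $M$ points disjoint takes on the order of $M^2/n$ bits.

Choose an optimal packing by a fixed rule, and let $Y_j$ be the union of its sets from $\mathcal T_j$. Put $O_j=(X_j,Y_j)$. With entropy measured in nats, independence of the $X_j$ gives

$$\mathcal I:=\sum_jH(O_j)-H(O_1,\dots,O_N)=\sum_jH(Y_j\mid X_j)\le g\ln2.$$

Reveal the $O_j$ in an independent uniform order $j_1,\dots,j_N$, and let $\mathcal H_t$ consist of the first $t$ outcomes. For each fixed order, the chain rule gives

$$\mathcal I=\sum_{t=0}^{N-1}I(O_{j_{t+1}};\mathcal H_t)=\sum_{t=0}^{N-1}\ \sum_{b>t+1}I(O_{j_{t+1}};O_{j_b}\mid\mathcal H_t).\tag{4}$$

Define $p_j^t\in\mathbb R^U$ by $p_j^t(v)=\Pr[v\in Y_j\mid\mathcal H_t]$.

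Let $j\ne j'$ be unrevealed. Under their joint conditional law, $Y_j$ and $Y_{j'}$ are disjoint. Under the product of their conditional laws, they lie on distinct lines and share at most one point. They then meet with probability exactly $\langle p_j^t,p_{j'}^t\rangle$. The relative entropy between these two laws is thus at least

$$-\ln\big(1-\langle p_j^t,p_{j'}^t\rangle\big)\ge\langle p_j^t,p_{j'}^t\rangle.$$

Insert this bound in (4) and average over the order:

$$\mathcal I\ge\sum_{t=0}^{N-1}\frac1{N-t}\,\mathbb E\Big\|\sum_{j\text{ unrevealed}}p_j^t\Big\|_2^2-\sum_{t=0}^{N-1}\mathbb E\|p^t_{j_{t+1}}\|_2^2.\tag{5}$$

The coordinates of $\sum_{j\text{ unrevealed}}p_j^t$ have expected sum $M(N-t)/N$. By Cauchy–Schwarz and Jensen's inequality, the first sum in (5) is at least

$$\sum_{t=0}^{N-1}\frac{(N-t)M^2}{nN^2}\ge\frac{M^2}{2n}.$$

For the second sum, let $j=j_{t+1}$. Let $\mu$ be the law of $\ell_j$ given $\mathcal H_t$, and let $\mu_0$ be its prior law. Both laws include the empty outcome. The quantity $\|p_j^t\|_2^2$ is the expected intersection size of two conditionally independent copies of $Y_j$. Hence, summing over lines,

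$$\|p_j^t\|_2^2\le\sum_\ell\mu(\ell)+q\sum_\ell\mu(\ell)^2.$$

Lines with $\mu(\ell)\le\sqrt\alpha$ contribute at most $\sqrt\alpha\sum_\ell\mu(\ell)$ to the sum of squares. Every other line has $\mu(\ell)/\mu_0(\ell)\ge\alpha^{-1/2}$. All terms of

$$\mathrm{KL}(\mu\|\mu_0)=\sum\big(\mu\ln(\mu/\mu_0)-\mu+\mu_0\big)$$

are nonnegative, so those other lines have total mass at most $\mathrm{KL}(\mu\|\mu_0)/(\ln\alpha^{-1/2}-1)$. For $\alpha$ small in terms of $q$, we obtain

$$\|p_j^t\|_2^2\le1.1\sum_\ell\mu(\ell)+0.1\,\mathrm{KL}(\mu\|\mu_0).$$

Take expectations and sum over $t$. The masses sum to $\sum_j\Pr[X_j\text{ is nonempty}]\le g$. The relative entropies sum to at most $\mathcal I$, by the first equality in (4). Thus (5) gives

$$\frac{M^2}{2n}\le1.1(\mathcal I+g)\le1.1(1+\ln2)\,g\le2g.\qquad\square$$

### D.2 Matching Independent Edges

**Lemma 4.** *Consider a bipartite multigraph with $h$ vertices on each side, in which the pairs $lr$ have independent Poisson multiplicities with means $x_{lr}\le\alpha$. Its matching number $\nu$ satisfies*

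$$\mathbb E\nu\le2(1-\omega-\omega^2)h+\omega^2\sum_{l,r}x_{lr}+4h\sqrt\alpha.$$

*Proof.* Put $a_0=1-\omega-\omega^2$. The tangent at $y=\omega$ gives $1-e^{-y}\le a_0+\omega y$.

We may assume that $\sum_lx_{lr}\le4$ for every right vertex $r$. Otherwise, setting its means to zero lowers the left side by at most $1$ and the right side by more than $4\omega^2>1$.

Call a left vertex *free* if some maximum matching misses it. Adding a right vertex raises $\nu$ by one exactly when it has a free neighbor. A *pin* at $l$ is a new right vertex adjacent only to $l$. The matching number is submodular in the set of right vertices, since it is the rank function of a transversal matroid. Hence adding right vertices can only shrink the free set.

Choose $t$ uniformly in $[0,2\sqrt\alpha]$, and independently give every left vertex $\mathrm{Poisson}(t)$ pins. This cannot lower $\nu$. Now replace the original right vertices one at a time: replace $r$ by independent $\mathrm{Poisson}(\omega x_{lr})$ pins at each $l$.

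Consider one replacement. Let $y(t)$ be the expectation, given $t$, of $\sum_{l\text{ free}}x_{lr}$ in the graph containing neither $r$ nor its replacement. This function is defined for all $t\ge0$, is nonincreasing, and takes values in $[0,4]$.

- Adding $r$ gains at most $a_0+\omega y(t)$ in expectation, by the tangent bound.
- Adding the replacement gains at least $\omega y(t+\alpha)$. To see this, let its pins arrive as Poisson processes over one unit of time. A pin gains one if its neighbor is currently free, and all earlier arrivals are dominated by raising $t$ to $t+\alpha$.

The average over $t$ of $y(t)-y(t+\alpha)$ is at most $4\alpha/(2\sqrt\alpha)=2\sqrt\alpha$. So each replacement lowers $\mathbb E\nu$ by at most $a_0+2\sqrt\alpha$.

After all $h$ replacements only pins remain, and the expected matching number is

$$\sum_l\mathbb E\big[1-e^{-t-\omega\sum_rx_{lr}}\big]\le a_0h+2h\sqrt\alpha+\omega^2\sum_{l,r}x_{lr}.$$

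Adding back the losses proves the lemma. $\square$

### D.3 Proof of Part (a)

Take an assignment of value at least $c$. Purchase $(B,(u,a_u))$ for every transversal $B$ and every $u\in\mathcal P$. This purchase has size $k_0$.

Given $w$, the $h$ drawn lines of the $a_w$-cells partition $U$. Each is available if its sampled edge is satisfied and it is not shared. For any other $i$, the $i$-cells contain $hS$ of the $h^2$ transversals, so a drawn line is shared with probability at most $DS/h$. Hence

$$\mathrm{val}\ge(c-DS/h)(q-1)h,$$

which suffices for large $m$. $\square$

### D.4 Games of Small Value

Suppose the game has value at most $\delta_0$, and fix a purchase $\chi$ of size $\kappa k_0$. We may assume $\kappa\le2q$, since otherwise (b) and (c) follow from $\mathrm{val}\le(q-1)h$.

A purchased pair with a dummy label matches $\sigma$ with probability at most $1/k_0$. Such pairs contribute at most $q\kappa$ to $\mathrm{val}(\chi)$. This is at most $\varepsilon h/2$ for large $m$, and we ignore these pairs from now on.

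Call a drawn line $B$ *active* if $\chi$ contains a pair $(T,z)$ such that $T\subseteq B$ and $z$ is the label proposed by $B$. For each $i$ there are $h$ drawn lines, each a uniform transversal. The vertex $u$ is uniform, and $\pi_e^{-1}(i)$ runs through $[D]$ as $i$ does. Therefore

$$\mathbb E[\text{number of purchased pairs matched by proposals}]\le\frac{h|\chi|}{h^2|\mathcal P|}=\kappa h,\tag{6}$$

where matches are counted with multiplicity.

Given $w$, let $p_i(B)$ be the probability that $B$ is active if it is drawn in an $i$-cell. Let $p_i(v)$ be its average over the transversals through $v$, and let $\bar p_i$ be its average over all transversals. We claim that, for uniform $v\in U$,

$$\mathbb E_w\sum_i\bar p_i\le\kappa,\qquad\mathbb E_{w,v}\max_ip_i(v)\le(1+\kappa)\sqrt{\delta_0}.\tag{7}$$

The first bound follows from (6).

For the second, let $x_v(u,a)$ be the fraction of transversals through $v$ that contain a set purchased with label $(u,a)$. Then

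$$p_i(v)=\mathbb E_{e\mid w}\,x_v(u,\pi_e^{-1}(i)),\qquad\mathbb E_{v,u}\sum_ax_v(u,a)\le\kappa.$$

Fix $v$, and call $u$ *heavy* if $\sum_ax_v(u,a)>\delta_0^{-1/2}$. Let every other $u$ answer at random, giving answer $a$ with probability at least $\sqrt{\delta_0}\,x_v(u,a)$. Let $w$ answer with an $i$ that maximizes $p_i(v)$. Since the game has value at most $\delta_0$,

$$\delta_0\ge\sqrt{\delta_0}\,\big(\mathbb E_w\max_ip_i(v)-\Pr[u\text{ is heavy}]\big).$$

By Markov's inequality, the probability that $u$ is heavy averages to at most $\kappa\sqrt{\delta_0}$ over $v$. This proves (7).

### D.5 Proof of Part (b)

Choose $S$ so that $1/S$ is at most the constant $\alpha$ of Lemma 3.

Two distinct lines $L(j,y,b)$ and $L(j,y',b)$ have intercept difference $y-y'$ and slope difference $\tau(y-y')$. These differences are linearly independent over $\mathbb F_q$. A shuffle makes the pair uniform among all pairs of transversals with independent differences. Such pairs form a fraction $(1-q^{-m})(1-q^{1-m})\ge1/2$ of all pairs. Thus, given $w$, two specified drawn lines of an $i$-cell are both active with probability at most $2\bar p_i^{\,2}$.

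Discard every active line whose cell has another active line. Put $p^*=\max_i\bar p_i$ and $\lambda=\sum_i\bar p_i$. Given $w$, we discard at most $2hSp^*\lambda$ lines in expectation. Each costs at most $q$, and the total loss never exceeds $n$. By Cauchy–Schwarz and (7), the expected loss is at most

$$n\,\mathbb E\min(1,2Sp^*\lambda)\le n\,\mathbb E\sqrt{2Sp^*\lambda}\le n\sqrt{2S\kappa(1+\kappa)\sqrt{\delta_0}}.$$

This is at most $\varepsilon h/2$ when $\delta_0$ is small in terms of $q,S,\varepsilon$.

Now condition on the frame. If a cell $C$ has exactly one active line and that line is not shared, let $X_C$ be the line together with its available sets. Otherwise let $X_C$ be empty.

These variables are independent. Each line can occur for only one cell, and occurs with probability at most $1/S$. So Lemma 3 applies. Averaging over frames, with Jensen's inequality and (6), bounds the remaining expected packing value by

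$$2\sqrt{n\kappa h}=2\sqrt{\kappa q}\,h.$$

Adding the two errors of $\varepsilon h/2$ proves (b). $\square$

### D.6 Proof of Part (c)

Here the transversals are the edges of $K_{h,h}$, each cell is a copy of $K_{S,S}$, and the packing value is a matching number. Recall that $\kappa\le4$. Put $\eta=S^{-2}$ and $\beta=S^{-1/2}\le1/2$.

Given $w$, call a point $v$ *bad* if $\max_ip_i(v)>\eta$. By (7), the expected number of bad points is at most $10h\sqrt{\delta_0}/\eta$. Deleting the edges at bad points lowers the matching number by at most one per point.

Call the remaining active edges *live*. Let $p_i'$ equal $p_i$ on edges that avoid bad points, and zero elsewhere. Its average over the edges at any point is at most $\eta$. Given the frame, the expected number of live edges in an $i$-cell $C$ is

$$y_C=\frac1S\sum_{B\subseteq C}p_i'(B),$$

where the sum is over transversals.

Condition on $w$ and on the image of one edge of a standard cell under the $i$-th shuffle. The image of any other edge is uniform either on $h-1$ edges at one point, or on $(h-1)^2$ edges. In both cases its expected $p_i'$ is at most $4\eta$. This has two consequences.

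- A live edge has at most $4S\eta=4/S$ other live edges in its cell, in expectation.
- For the image $C$ of any fixed standard cell,
$$\mathbb E[y_C^2\mid w]\le\frac{1+4\eta S^2}S\,\mathbb E[y_C\mid w]=\frac5S\,\mathbb E[y_C\mid w].$$

Discard the live edges of each cell that has two or more live edges or has $y_C>\beta$. By these two bounds and (6), we discard at most $(4/S+5\beta)\kappa h$ edges in expectation. Also discard shared edges, which carry dummy labels.

Given the frame, each cell now independently yields at most one edge, with total probability $y\le\beta$. Each edge $B$ can come from only one cell, and appears with some probability $x_B\le1/S$.

Compare this with independent Poisson multiplicities of means $x_B/(1-\beta)\le2/S$. In the Poisson graph, a cell with total probability $y$ receives an edge with probability

$$1-e^{-y/(1-\beta)}\ge\frac y{1-\beta+y}\ge y.$$

Given that it does, a uniformly chosen one of its edges, counted with multiplicity, has law proportional to $x_B$. So the Poisson graph can be coupled to contain ours.

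Apply Lemma 4 and average over frames, using $\mathbb E\sum_Bx_B\le\kappa h$. Including all losses, we get

$$\frac{\mathrm{val}(\chi)}h\le2(1-\omega-\omega^2)+\omega^2\kappa+O(S^{-1/2})+10S^2\sqrt{\delta_0}+\frac\varepsilon2,$$

with an absolute implied constant. Choosing $S$ large and then $\delta_0$ small proves (c). $\square$
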